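# Sharp conditions on the innovations for optimal bandwidth selection in nonlinear cointegrating regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal bandwidth formula of Wang and Phillips for nonparametric cointegrating regression rests on an expansion of the conditional mean squared error. It was derived for innovations whose characteristic function $\psi$ decays polynomially. We determine how far this assumption can be weakened, keeping an exogenous regressor and iid innovations with finite variance. For a random walk, the expansion holds uniformly in location at all bandwidths of the optimal order $n^{-1/10}$ if and only if $\lambda^{10}|1-\psi(\lambda)|\to\infty$. If the lower limit is zero, no estimator attains the rate $n^{-2/5}$ in integrated squared error over functions with bounded second derivative. The sufficiency part extends to ARIMA$(p,1,q)$ regressors. For short or long memory increments whose moving average coefficients are asymptotic to a multiple of $k^{-\mu}$, the expansion holds for every innovation law, lattice laws included, if and only if $\mu\le 3/2$.

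*JEL Classification:* C14, C22.

*Key words and phrases:* Bandwidth selection, cointegration, Diophantine approximation, discrete innovations, local time, long memory, minimax lower bound.

## 1 Introduction

Kernel regression on a stochastic trend works because the trend fills small windows evenly. An invariance principle alone does not give this property, so the literature adds a smoothness condition on the innovations. Pötscher (2004) used bounded densities of the standardized partial sums. Jeganathan (2004) proved convergence of kernel sums to local time at a fixed location under Cramér's condition $\limsup_{\lambda\to\infty}|\psi(\lambda)|<1$, where $\psi$ is the characteristic function of the innovations; see also Borodin and Ibragimov (1995) and Wang and Phillips (2009). Duffy (2016) obtained convergence uniformly over very wide ranges of locations and bandwidths when some power of $|\psi|$ is integrable, and Duffy (2017) developed the consequences for regression.

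Wang and Phillips (2020; hereafter WP) assumed that $|\psi(\lambda)|$ decays like a power of $\lambda$. They expanded the conditional mean squared error of the local linear estimator, and derived an optimal bandwidth that depends on the regressor through a single sojourn time. All the conditions just listed exclude every discrete innovation law. Some restriction is needed, since a simple random walk never leaves the integers. To our knowledge, the boundary between these situations has not been located.

This paper locates it for two classes of regressors. For a random walk the boundary is arithmetic. The expansion holds at all bandwidths of the optimal order exactly when $\lambda^{10}|1-\psi(\lambda)|\to\infty$. If the lower limit is finite and positive, the usual rate survives but the expansion does not. If it is zero, a minimax lower bound shows that every estimator loses the rate. For increments with hyperbolically decaying coefficients the boundary lies in the filter. No condition on $\psi$ is needed when the decay exponent is at most $3/2$, which covers all the long memory regressors of WP. Beyond $3/2$ a three-point law gives a counterexample.

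Polynomial lower bounds on $|1-\psi|$ or $1-|\psi|$ are familiar in renewal theory (Carlsson, 1983), local limit theory (Breuillard, 2005) and Edgeworth expansions (Angst and Poly, 2017). The closest probabilistic work is that of Berkes and Borda (2022) on equidistribution of lattice random walks on the circle. One of our second moment calculations resembles theirs. We also use the idea, found in Halász (1977), of controlling level sets of a characteristic function through their sums and differences. The additional task here is to obtain uniformity in location and bandwidth for a nonstationary process. This must be done without a logarithmic loss, which would leave a gap between the necessary and sufficient conditions.

The model is
$$y_t=m(x_t)+\sigma(x_t)u_t,\qquad t=1,\dots,n.\tag{1.1}$$
For a kernel $K$ and bandwidth $h$, put $v_t=(x_t-x)/h$ and $S_j=h^{-1}\sum_{t=1}^nK(v_t)v_t^j$. The local linear estimator is
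$$\widehat m_L(x)=\sum_{t=1}^n w_ty_t,\qquad w_t=\frac{K(v_t)(S_2-v_tS_1)}{h(S_0S_2-S_1^2)}.\tag{1.2}$$

Section 2 states and discusses the results, Section 3 concludes, and Section 4 contains the proofs.

## 2 Main results

Let $\eta_j$, $j\in\mathbb Z$, be iid with mean zero, variance one and characteristic function $\psi$. The regressor is $x_t=\sum_{j=1}^t\xi_j$, where $\xi_j=\sum_{k\ge0}\phi_k\eta_{j-k}$. As in WP, one of the following holds throughout.

**LM.** $\phi_k\sim ck^{-\mu}$ with $c\ne0$ and $1/2<\mu<1$. Put $d=3/2-\mu$.

**SM.** $\sum_k|\phi_k|<\infty$ and $\phi=\sum_k\phi_k\neq0$. Put $d=1/2$.

Write $N=n^{1-d}$ and $s_n^2=\operatorname{var}(x_n)\asymp n^{2d}$. We single out two subclasses, with geometric and hyperbolic decay.

**GD.** SM holds and $\phi_k=O(\theta^k)$ for some $0<\theta<1$.

**HD.** LM or SM holds and $\phi_k\sim ck^{-\mu}$ with $c\neq0$. Thus $\mu>1/2$ and $\mu\ne1$.

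GD contains the ARIMA$(p,1,q)$ processes and the *random walk* $x_t=\eta_1+\dots+\eta_t$. The remaining assumptions are as follows.

**A1.** $\{u_t,\mathcal F_t\}$ is a martingale difference sequence with $\mathbb E(u_t^2\mid\mathcal F_{t-1})=1$, and every $x_t$ is $\mathcal F_0$ measurable.

**A2.** $m''$ and $\sigma$ are bounded and uniformly continuous on $\mathbb R$.

**A3.** $K$ is a Lipschitz probability density with compact support and mean zero.

These are essentially the assumptions of WP. We ask for uniform continuity because the range of $x$ grows with $n$.

Let $\mathrm{MSE}_n(x,h)=\mathbb E[(\widehat m_L(x)-m(x))^2\mid x_1,\dots,x_n]$, with the value $\infty$ if (1.2) is undefined. Put $\tau=\int v^2K(v)dv$, $\nu=\int K^2$ and $A_n=\sum_{t=1}^nK(x_t)$. The expansion of WP is
$$\mathrm{MSE}_n(x,h)=\frac14\tau^2h^4m''(x)^2+\frac{\nu\sigma^2(x)}{hA_n}+o_P\Big(h^4+\frac1{Nh}\Big).\tag{2.1}$$
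Its leading terms are minimized by
$$h_{opt}=\Big[\frac{\nu\sigma^2(x)}{\tau^2m''(x)^2}\Big]^{1/5}A_n^{-1/5}.\tag{2.2}$$

For $r_n\to0$, we say that *the expansion holds down to $r_n$* if, whenever A1–A3 hold, (2.1) is valid uniformly over
$$|x|\le\epsilon_nn^d,\qquad \epsilon r_n\le h\le\epsilon_n,\tag{2.3}$$
for every $\epsilon>0$ and every $\epsilon_n\to0$. The uniformity allows bandwidths that depend on the regressor, and it gives the weighted criterion of WP by integration. The rule (2.2) corresponds to $r_n=N^{-1/5}$, which is $n^{-1/10}$ under SM.

For $\kappa>2$ define
$$\ell_\kappa=\liminf_{\lambda\to\infty}\lambda^\kappa|1-\psi(\lambda)|,\qquad \ell^*_\kappa=\liminf_{\lambda\to\infty}\lambda^\kappa\big(1-|\psi(\lambda)|\big).$$

**THEOREM 2.1.** *Let $\kappa>2$.*

*(i) Suppose GD holds. If $\ell_\kappa=\infty$, the expansion holds down to $n^{-1/\kappa}$. If $\ell_\kappa>0$, it holds down to any $r_n\to0$ with $nr_n^\kappa\to\infty$.*

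*(ii) Both statements remain true under SM when $\ell_\kappa$ is replaced by $\ell_\kappa^*$.*

*(iii) Suppose $x_t$ is a random walk, A3 holds and $\ell_\kappa<\infty$. Then there is an $\epsilon>0$ with the following property. For infinitely many $n$, with probability at least $1/2$, the estimator (1.2) is undefined for all $h\le\epsilon n^{-1/\kappa}$ on a subset of $[0,1]$ of measure at least $1/4$. If $\ell_\kappa=0$, this is true for every $\epsilon>0$.*

*Hence, for a random walk, the expansion holds down to $n^{-1/\kappa}$ if and only if $\ell_\kappa=\infty$.*

**Remark 1.** Suppose GD holds and $\ell_{10}=\infty$, and fix $x$ with $\sigma(x)m''(x)\neq0$. By Lemma 4.3 below, $A_n/N$ has an almost surely positive limit in distribution. So $h_{opt}$ has order $N^{-1/5}$ and is asymptotically optimal in the range (2.3). Smaller bandwidths do not compete. Since $\sum w_t=1$, the sum $\sum w_t^2$ is at least the reciprocal of the number of observations in the window. For $h\le\epsilon N^{-1/5}$ that number is at most $C\epsilon N^{-1/5}A_n$ with probability tending to one, by the same lemma.

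The failure in part (iii) cannot be repaired by changing the estimator. Let $W$ be a bounded probability density with compact support, and put
$$\|f\|_W^2=\int f^2W,\qquad \mathcal M=\{m\in C^2(\mathbb R):|m''|\le1\}.$$
We hold $\sigma$ and the law of $\{x_t,u_t\}$ fixed as $m$ varies. An estimator $\widetilde m_n$ is any measurable function of the data, and it may use knowledge of $\sigma$ and of that law.

**THEOREM 2.2.** *Let $x_t$ be a random walk and $\kappa>2$. In (i) and (ii), $\sigma$ and the errors are arbitrary, and $\sigma\equiv0$ is allowed.*

*(i) If $\ell_\kappa<\ell<\infty$, then*
$$\limsup_{n\to\infty}\ \inf_{\widetilde m_n}\ \sup_{m\in\mathcal M}P\Big(\|\widetilde m_n-m\|_W^2\ge10^{-3}(\ell n)^{-4/\kappa}\Big)\ge\frac14 .$$

*(ii) If $\ell_\kappa=0$, there is a sequence $M_n\to\infty$ such that, for every sequence of estimators, some fixed $m\in\mathcal M$ with uniformly continuous $m''$ satisfies*
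$$\limsup_{n\to\infty}P\big(\|\widetilde m_n-m\|_W^2\ge M_nn^{-4/\kappa}\big)\ge\frac12 .$$

*(iii) Suppose $\kappa\ge10$, $\ell_\kappa>0$, A1 and A3 hold, and $\sigma$ is bounded. For every $M_n\to\infty$ there is a deterministic bandwidth with*
$$\sup_{m\in\mathcal M}P\big(\|\widehat m_L-m\|_W^2\ge M_nn^{-4/\kappa}\big)\to0 .$$

**Remark 2.** Call a rate attainable if some estimator achieves it in the sense of part (iii). Under A1, with $\sigma$ bounded and $\kappa\ge10$, the rate $n^{-4/\kappa}$ is attainable for a random walk if and only if $\ell_\kappa>0$. At $\kappa=10$ there are three regimes.

| | Expansion down to $n^{-1/10}$ | Rate $n^{-2/5}$ |
|---|---|---|
| $\ell_{10}=\infty$ | holds | attainable |
| $0<\ell_{10}<\infty$ | fails | attainable |
| $\ell_{10}=0$ | fails | not attainable |

In the middle regime the lower bound in part (i) does not involve $\sigma$, whereas the minimum of the leading terms in (2.1) is proportional to $|\sigma|^{8/5}$. For small noise, (2.1) therefore predicts an accuracy that no estimator has over $\mathcal M$.

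**Remark 3.** All three regimes occur among two-point laws. Let $\eta_0=(B-p)/s$, where $B$ is Bernoulli$(p)$ and $s^2=p(1-p)$. For $q\in\mathbb Z$ and $|u|\le\pi$, the frequency $\lambda=s(2\pi q+u)$ satisfies $\psi(\lambda)=e^{-2\pi iqp}\psi(su)$. Both $|1-\psi(su)|$ and $1-|\psi(su)|$ are of exact order $u^2$. Hence $|1-e^{-2\pi iqp}|\le C|1-\psi(\lambda)|$, and the two moduli are equal at $u=0$. So $\ell_\kappa$ lies between two positive multiples of
$$\liminf_{q\to\infty}q^\kappa\operatorname{dist}(qp,\mathbb Z).$$

Standard facts on Diophantine approximation (Bugeaud, 2004) now give examples.

- For algebraic irrational $p$, Roth's theorem gives $\ell_\kappa=\infty$ for every $\kappa>2$. The whole bandwidth range of WP is then available for the random walk, although each $x_t$ is a lattice variable.
- If the partial quotients and convergent denominators of $p$ satisfy $a_{j+1}=q_j^9$, then $0<\ell_{10}<\infty$.
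- If $p$ is rational or a Liouville number, no polynomial rate is attainable.

By the Jarník–Besicovitch theorem, the set of $p$ with $\ell_{10}<\infty$ has Hausdorff dimension $2/11$.

**Remark 4.** Cramér's condition, and so the condition of WP, gives $\ell^*_\kappa=\infty$ for all $\kappa$. If $\eta_0$ is symmetric, then $1-\psi(2\lambda)\le4(1-|\psi(\lambda)|)$, so $\ell_\kappa^*\le\ell_\kappa\le2^{\kappa+2}\ell^*_\kappa$. For symmetric laws, $\ell_\kappa=\infty$ is thus necessary and sufficient for the expansion to hold down to $n^{-1/\kappa}$ for every SM filter.

The last result shows when the filter makes any condition on $\psi$ unnecessary.

**THEOREM 2.3.** *Suppose HD holds, and let $0<\delta_0<1-d$.*

*(i) If $\mu\le3/2$, the expansion holds down to $n^{d-1+\delta_0}$ for every innovation law with mean zero and variance one.*

*(ii) Let $\mu>3/2$, $P(\eta_0=0)=3/4$ and $P(\eta_0=2)=P(\eta_0=-2)=1/8$. Suppose A1 and A3 hold, $m\equiv0$ and $\sigma\equiv1$. For every deterministic $h\to0$ with $h\ge n^{-1/2+\delta_0}$, there is a fixed compact interval on which (2.1) does not hold uniformly. This remains so if $A_n$ is replaced by any random variable that does not depend on $x$.*

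**Remark 5.** Within HD, $\mu>3/2$ is exactly the case in which the Beveridge–Nelson decomposition of $x_t$ has a stationary transitory component (see Phillips and Solo, 1992). Such a component blurs the lattice of the underlying random walk but need not erase it. Remark 2 of WP proposes the local statistic $A_{n,h}(x)=S_0$ as a possible finite sample improvement on $A_n$. Here the two differ at first order. For $\mu>3/2$, any innovation law and $h$ as in part (ii), Section 4.3 shows that (2.1) holds with $A_{n,h}(x)$ in place of $A_n$. It does so uniformly on $\{|x|\le\sqrt n/2:A_{n,h}(x)\ge cN\}$, for each $c>0$.

## 3 Conclusion

The sojourn time bandwidth rule does not require smooth innovations. With an exogenous long memory regressor it requires nothing of them beyond a zero mean and a finite variance. With a random walk, the expansion behind it requires exactly that $\lambda^{10}|1-\psi(\lambda)|\to\infty$. When this condition fails, gaps in the design limit every estimator.

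The lower bounds concern integrated loss and hold along subsequences of sample sizes. Necessity in Theorem 2.1 is proved for the random walk, and so for GD as a class; particular filters may need less. We have not determined the exact condition for asymmetric innovations over all SM filters. The positive results retain the exogeneity assumption of WP.

## 4 Proofs

We treat three cases together:

- **(a)** the hypotheses of Theorem 2.1(i), with the corresponding $r_n$;
- **(b)** the hypotheses of Theorem 2.1(ii), with the corresponding $r_n$;
- **(c)** HD with any $\mu$, and $r_n=n^{d-1+\delta_0}$.

Fix $M\ge1$ and put $\Lambda=M/r_n$. The positive constants $c,C$ may depend on $M$, the filter and the innovation law, and $n$ is large. The Lebesgue measure of a set $U$ is $|U|$.

Let $b_j=\phi_0+\dots+\phi_j$ for $j\ge0$ and $b_j=0$ for $j<0$, so that
$$x_t=\sum_{j\le t}(b_{t-j}-b_{-j})\eta_j.\tag{4.1}$$
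Put $\rho=(1-|\psi|^2)^{1/2}$ and $\chi=|1-\psi|^{1/2}$. Both functions are even, at most $|\lambda|$, and of exact order $|\lambda|$ near zero.

Both are also subadditive. For $\rho$, apply Minkowski's inequality to $2\rho^2(\lambda)=\mathbb E|1-e^{i\lambda(\eta_0-\eta_1)}|^2$. For $\chi$, take expectations in
$$1-e^{i(u+v)\eta_0}=(1-e^{iu\eta_0})+(1-e^{iv\eta_0})-(1-e^{iu\eta_0})(1-e^{iv\eta_0}),$$
and use Cauchy–Schwarz with $\mathbb E|1-e^{iu\eta_0}|^2\le2\chi^2(u)$.

Define
$$D_t(\lambda)=\sqrt t\,\chi(\phi\lambda)\ \text{ in case (a)},\qquad D_t(\lambda)=\Big[\sum_{j=0}^{t-1}\rho^2(\lambda b_j)\Big]^{1/2}\ \text{ in cases (b), (c)}.$$
Then $D_t$ is even, continuous and subadditive in $\lambda$, and nondecreasing in $t$. Also $D_1\le\sqrt2$ and $D_n(\lambda)\le Cn^d|\lambda|$. Let
$$B_t(T)=\{|\lambda|\le\Lambda:D_t(\lambda)\le T\}.$$

Fix $\gamma>0$, with $\gamma<1/2-1/\kappa$ in cases (a) and (b) and $\gamma<\delta_0$ in case (c). Put $V_t=(N/t)(t/n)^\gamma$. Then
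$$\Lambda\log^2n\le CNn^{-\gamma},\qquad \Lambda\le CtV_t,\qquad \sum_{t=1}^kV_t\le CN(k/n)^\gamma.\tag{4.2}$$

**LEMMA 4.1.** *There is a $\beta>0$ such that*
$$|B_t(T)|\le CT^\beta V_t\qquad(1\le t\le n,\ T\ge1).\tag{4.3}$$
*For fixed $\delta>0$ and $T$ there is a $C'$ such that, for large $n$ and $\delta n\le t\le n$, we have $B_t(T)\subset[-C',C']$. Except in case (c) with $\mu>3/2$, we also have $B_t(T)\subset[-C'n^{-d},C'n^{-d}]$.*

*Proof.* Suppose $D_t>2T$ on $(\alpha,\alpha']$. By subadditivity, every interval of length $\alpha'$ meets $B_t(T)$ in a set of diameter at most $\alpha$. So for any interval $I$,
$$B_t(T)\cap I\ \text{ is covered by at most } 1+|I|/\alpha'\ \text{ intervals of length }\alpha.\tag{4.4}$$
If $t\le CT^2$, then (4.3) follows from $|B_t(T)|\le2\Lambda$ and (4.2). We may therefore assume that $t/T^2$ exceeds a large constant.

*Cases (a) and (b).* If $\chi$, respectively $\rho$, vanished at a nonzero point, it would vanish at all its multiples. This is excluded by $\ell_\kappa>0$, respectively $\ell^*_\kappa>0$. Since $b_j\to\phi\ne0$, for large $t$ we get
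$$D_t(\lambda)\ge c\sqrt t\min(|\lambda|,|\lambda|^{-\kappa/2}).\tag{4.5}$$
Apply (4.4) with $\alpha=CT/\sqrt t$ and $\alpha'=c(t/T^2)^{1/\kappa}$. As $\Lambda\le Cn^{1/\kappa}$,
$$|B_t(T)|\le CT^2t^{-1/2}(n/t)^{1/\kappa}\le CT^2V_t .$$

Next, $\inf_{1\le|\lambda|\le\Lambda}D_t(\lambda)\to\infty$ uniformly in $t\ge\delta n$. If $\Lambda=o(n^{1/\kappa})$, this follows from (4.5). Otherwise the relevant lower limit is infinite, and it follows because $c$ in (4.5) can be taken arbitrarily large for large $|\lambda|$. The inclusions now follow from (4.5) on $[-1,1]$.

*Case (c).* We claim that, for some $c_1>0$ and all large $t$,
$$\sum_{t/2\le j<t}\rho^2(\lambda b_j)\ge c\min(t,\lambda^2t^{3-2\mu})\qquad(0<|\lambda|\le c_1t^\mu).\tag{4.6}$$
Let $q=\lfloor\min(t/4,c_1t^\mu/|\lambda|)\rfloor\ge1$. The coefficients $\phi_j$ with $t/2\le j<t$ have the same sign and exact order $t^{-\mu}$. So for $t/2\le j<3t/4$,
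$$c\min(1,|\lambda|t^{1-\mu})\le|\lambda(b_{j+q}-b_j)|\le Cc_1 .$$
For small $c_1$ these arguments lie where $\rho(u)\ge|u|/2$. Summing the inequality
$$\rho^2(\lambda(b_{j+q}-b_j))\le2\rho^2(\lambda b_{j+q})+2\rho^2(\lambda b_j)$$
over these $j$ proves (4.6).

For large $t$ and some $c_2>0$ it follows that
$$D_t^2(\lambda)\ge c|\lambda|^{1/\mu}\quad(C\le|\lambda|\le c_1t^\mu),\qquad D_t(\lambda)\ge c\min(\sqrt t,t^d|\lambda|)\quad(|\lambda|\le c_2).\tag{4.7}$$
The first bound is (4.6) with $t$ replaced by $\lceil(|\lambda|/c_1)^{1/\mu}\rceil\le t$. The second follows from (4.6) under LM and from $b_j\to\phi$ under SM.

By (4.4) and the first bound, $B_t(T)$ is covered by $1+C\Lambda t^{-\mu}$ intervals of length $CT^{2\mu}$. By (4.4) and the second bound, it meets each of them in measure at most $CT^{1+2\mu}t^{-d}$. Since $d+\mu>1$, (4.2) gives $t^{-d}+\Lambda t^{-d-\mu}\le CV_t$. This proves (4.3).

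Finally, $\Lambda=o(n^\mu)$, so the first bound in (4.7) gives $B_t(T)\subset[-C',C']$ for $t\ge\delta n$. If $\mu\le3/2$ and $c_2\le|\lambda|\le C'$, summing (4.6) over dyadic blocks gives $D_t^2(\lambda)\ge c\log n$. These frequencies are therefore excluded, and the second bound in (4.7) completes the proof. $\square$

We shall use the following consequence. Suppose a measurable set $U$ lies in an interval of length $q\Lambda$, with $q$ an integer. Then
$$D_t(\lambda-\lambda')\le T\ \text{ for all }\lambda,\lambda'\in U\quad\Longrightarrow\quad|U|\le CqT^\beta V_t,\tag{4.8}$$
because $U$ is covered by $q$ translates of $B_t(T)$.

For $1\le k\le n$ put $R_k=B_k(n/k)$. These sets decrease in $k$, and $R_1=[-\Lambda,\Lambda]$. Call a deterministic measurable function $a$ *admissible* if $|a|\le1$ and $a=0$ outside $[-\Lambda,\Lambda]$. Define
$$Z_a(x)=\sum_{t=1}^n\int a(\lambda)e^{i\lambda(x_t-x)}d\lambda,\qquad\|Z\|=\sup_{|x|\le n^d}|Z(x)|.$$

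**LEMMA 4.2.** *For admissible $a$ we have $\sup_x\mathbb E|Z_a(x)|^2\le CN^2$. If, in addition, $k\le n$ is a power of two and $a=0$ on $R_k$, then*
$$\mathbb E\|Z_a\|\le CN(k/n)^{\gamma/4}.\tag{4.9}$$
*The constants do not depend on $a$, $k$ or $n$.*

*Proof.* In case (a), first replace $b_j$ in (4.1) by $\phi$ for all $j\ge J=\lceil\log^2n\rceil$. This changes each $x_t$ by $O(\theta^J)$ in $L^2$. The supremum of the change in $Z_a$ is therefore $O(n\Lambda^2\theta^J)=o(1)$ in $L^2$, which affects neither assertion.

*Step 1: conditional second moments.* Let $1\le k\le n$ be any integer, and let $a$ vanish outside $S=[-\Lambda,\Lambda]\setminus R_k$. Fix $x$, write $X_t$ for the $t$th term of $Z_a(x)$, and let $\mathbb E_s$ denote expectation given $\eta_j$, $j\le s$. We show that
$$\mathbb E_s\Big|\sum_{t=s+1}^nX_t\Big|^2\le CN^2(k/n)^\gamma\quad\text{a.s.},\qquad0\le s<n.\tag{4.10}$$
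Since $|\sum X_t|^2\le2\operatorname{Re}\sum_{t\le t'}\overline{X_t}X_{t'}$, the left side is at most
$$2\int_S\int_S\Big|\sum_{j\ge0,\ l\ge1,\ j+l\le n-s}e_{j,l}\Big|\,d\lambda'\,d\lambda,\tag{4.11}$$
where $e_{j,l}=\mathbb E_s\exp(i\lambda x_{s+l+j}-i\lambda'x_{s+l})$. By (4.1),
$$e_{j,l}=\prod_{q=0}^{j-1}\psi(\lambda b_q)\prod_{q=0}^{l-1}\psi(\lambda b_{j+q}-\lambda'b_q)\,\exp\big(i\lambda\mathbb E_sx_{s+l+j}-i\lambda'\mathbb E_sx_{s+l}\big).$$

In cases (b) and (c), use $|\psi|\le e^{-\rho^2/2}$ to get
$$|e_{j,l}|\le e^{-D_j^2(\lambda)/2}e^{-F^2(\lambda')/2},\qquad F^2(\lambda')=\sum_{q=0}^{l-1}\rho^2(\lambda b_{j+q}-\lambda'b_q).$$
If $F\le T$ at both $\lambda'$ and $\lambda''$, then $D_l(\lambda'-\lambda'')\le2T$. Applying (4.8) for $T=1,2,\dots$ gives $\int_Se^{-F^2/2}d\lambda'\le CV_l$. Similarly $\int_Se^{-D_j^2/4}d\lambda\le CV_j$ for $j\ge1$. On $S$ we have $D_j>n/k$ for all $j\ge k$. Hence (4.11) is at most
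$$CN\Big\{\Lambda+\sum_{1\le j<k}V_j+e^{-(n/k)^2/4}\sum_{j=1}^nV_j\Big\},$$
and (4.10) follows from (4.2).

In case (a) the phases must be kept. Put $z=\psi(\phi\lambda)$ and $z'=\psi(\phi(\lambda-\lambda'))$. After the truncation, $\mathbb E_sx_{s+l}$ is constant in $l\ge J$. Therefore $e_{j+1,l}=ze_{j,l}$ for $j\ge J$, and $e_{j,l+1}=z'e_{j,l}$ for $l\ge J$. For $|\zeta|\le1$ let
$$Q(\zeta)=\max_{0\le q<n}\Big|\sum_{l=0}^q(z')^l\zeta^{q-l}\Big|\le\min\Big\{n,\frac2{|\zeta-z'|},\frac1{1-|z'|}\Big\}.$$
Split the sum in (4.11) according to whether $j<J$ and whether $l<J$. Summing the geometric series, first in $j$, gives
$$\Big|\sum e_{j,l}\Big|\le\Big(J+\frac2{|1-z|}\Big)\big(J+Q(1)+Q(z)\big).\tag{4.12}$$

Fix $\lambda$ and $\zeta$, and suppose $Q(\zeta)>t$ at two points $\lambda',\lambda''$. Put $u=\phi(\lambda-\lambda')$ and $v=\phi(\lambda-\lambda'')$. Then $\rho^2(u),\rho^2(v)\le2/t$ and $|\psi(u)-\psi(v)|\le4/t$. Cauchy–Schwarz gives $|\psi(u-v)-\psi(u)\overline{\psi(v)}|\le\rho(u)\rho(v)$, so
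$$|1-\psi(u-v)|\le\rho(u)\rho(v)+\rho^2(v)+|\psi(u)-\psi(v)|\le8/t .$$
Thus $D_t(\lambda'-\lambda'')\le3$, and (4.8) yields
$$\int_SQ(\zeta)\,d\lambda'\le2\Lambda+C\sum_{t=1}^nV_t\le CN .$$
On $S$ we have $1/|1-z|<k$, so
$$\int_S\frac{d\lambda}{|1-z|}\le2\Lambda+\sum_{1\le t<k}|B_t(1)|\le CN(k/n)^\gamma .$$
Since $J\Lambda\le CNn^{-\gamma}$, integrating (4.12) proves (4.10) in case (a).

The first assertion of the lemma follows from (4.10) with $k=n$ and $s=0$, because the frequencies in $R_n$ contribute at most $n|R_n|\le CN$ to $|Z_a|$.

*Step 2: higher moments.* We use the martingale John–Nirenberg inequality (Garsia, 1973, Chapter III). It implies that a martingale with $\mathbb E_s|Y_n-Y_{s-1}|^2\le\Delta^2$ a.s. for $1\le s\le n$ satisfies $\mathbb E|Y_n-Y_0|^{2p}\le C_p\Delta^{2p}$ for each integer $p\ge1$.

Take $a$ as in Step 1 and $Y_s=\mathbb E_sZ_a(x)$. Then
$$Y_n-Y_{s-1}=X_s+\sum_{t>s}X_t-\mathbb E_{s-1}\sum_{t\ge s}X_t,\qquad|X_s|\le2\Lambda .$$
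By (4.2) and (4.10), the hypothesis holds with $\Delta=CN(k/n)^{\gamma/2}$, and also $|Y_0|\le\Delta$. Hence
$$\sup_x\mathbb E|Z_a(x)|^{2p}\le C_pN^{2p}(k/n)^{\gamma p}.\tag{4.13}$$

*Step 3: the supremum.* Let $k\ge2$ be a power of two, and suppose first that $a$ vanishes outside $R_{k/2}\setminus R_k$. The function
$$H(x)=Z_a(x)^p\,\frac{\sin(x/n^d)}{x/n^d}$$
is the Fourier transform of a bounded function supported in the compact set
$$U=R_{k/2}+\dots+R_{k/2}+[-n^{-d},n^{-d}],$$
with $p$ copies of $R_{k/2}$. By subadditivity, $D_{k/2}\le C_pn/k$ on $U$. So (4.8) gives $|U|\le C_p(n/k)^{\beta+1}n^{-d}$.

Cauchy–Schwarz and Plancherel's identity give Nikolskii's inequality $\sup|H|^2\le|U|\int|H|^2$. Taking expectations and using (4.13),
$$\mathbb E\|Z_a\|^{2p}\le C_pN^{2p}(k/n)^{\gamma p-\beta-1}.$$
A choice of $p\ge2(\beta+1)/\gamma$ gives (4.9) for such $a$. A general $a$ that vanishes on $R_k$ is the sum of its restrictions to $R_{j/2}\setminus R_j$, $j=2,4,\dots,k$. The resulting bounds form a geometric series. $\square$

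Fix an even Schwartz probability density $g$ that is positive on $[-1,1]$ and whose Fourier transform $\widehat g$ is nonnegative and supported in $[-1,1]$. For example, square the Fourier transform of a smooth, even, nonnegative bump on $[-1/2,1/2]$ and normalize. For $0<\omega\le\Lambda$ put
$$L_\omega(x)=\sum_{t=1}^n\omega g(\omega(x_t-x)).$$
This equals $Z_a(x)$ with $a(\lambda)=\widehat g(\lambda/\omega)/(2\pi)$.

Let $G$ be standard fractional Brownian motion with index $d$, and let $L_G(1,\cdot)$ be its continuous local time on $[0,1]$. The finite-dimensional distributions of $x_{\lfloor nt\rfloor}/s_n$ converge to those of $G$ without any smoothness condition on the innovations (Davydov, 1970). Also $L_G(1,0)>0$ a.s. (Wang, 2015, Chapter 2).

**LEMMA 4.3.** *Let $f$ be Lipschitz with compact support. For $|x|\le n^d/2$ and $1/\Lambda\le h\le1$,*
$$\Big|\frac1h\sum_{t=1}^nf(v_t)-\int f(v)L_\Lambda(x+hv)\,dv\Big|\le C_f\,\frac{1+\|L_\Lambda\|}{h\Lambda},\tag{4.14}$$
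*where $C_f$ depends only on $f$ and $g$. Except in case (c) with $\mu>3/2$, we also have $(s_n/n)A_n\to_DL_G(1,0)$ and*
$$\frac1h\sum_{t=1}^nf(v_t)=A_n\int f+o_P(N),\tag{4.15}$$
*uniformly over $|x|\le\epsilon_nn^d$ and $\epsilon r_n\le h\le1$.*

*Proof.* The $t$th term of the difference in (4.14) is
$$h^{-1}\int\big[f(v_t)-f(v_t-u/(h\Lambda))\big]g(u)\,du .$$
For large $|v_t|$ the integrand vanishes unless $|u|\ge|v_t|/2$. The term is therefore at most $C_f(h\Lambda)^{-1}h^{-1}(1+v_t^2)^{-1}$ in absolute value.

Since $g$ is positive on $[-1,1]$, any interval of length $h$ in $[-n^d,n^d]$ contains at most $C_gh\|L_\Lambda\|$ observations. Observations outside $[-n^d,n^d]$ contribute at most $4hn^{1-2d}\le4$ to $h^{-1}\sum(1+v_t^2)^{-1}$. This proves (4.14).

Now exclude case (c) with $\mu>3/2$. Fix $q\ge1$ and $0<\delta<1/2$, and choose a power of two $k\in[\delta n,2\delta n)$. We have $L_\Lambda-L_{q/s_n}=Z_a$ for an admissible $a$ with $|a(\lambda)|\le C|\lambda|s_n/q$. By Lemma 4.1, $R_k\subset[-C_\delta n^{-d},C_\delta n^{-d}]$. The frequencies in $R_k$ thus contribute at most $C_\delta N/q$ to $\|Z_a\|$. By Lemma 4.2, the others contribute at most $CN\delta^{\gamma/4}$ in expectation. Hence
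$$\lim_{q\to\infty}\limsup_{n\to\infty}N^{-1}\mathbb E\|L_{M/r_n}-L_{q/s_n}\|=0\qquad\text{for each }M\ge1.\tag{4.16}$$

The function $L_{q/s_n}$ is bounded by $CqN$ and has Lipschitz constant at most $Cq^2Nn^{-d}$. Writing $L=L_{1/r_n}$, we deduce from (4.16) that, for each fixed $M$ and $C$,
$$\|L\|=O_P(N),\qquad\|L_{M/r_n}-L\|=o_P(N),\qquad\sup_{|x|\le\epsilon_nn^d+C}|L(x)-L(0)|=o_P(N).$$
Insert these estimates in (4.14), where $h\Lambda\ge\epsilon M$. Letting $n\to\infty$ and then $M\to\infty$ gives (4.15) with $L(0)$ in place of $A_n$. The choice $f=K$, $h=1$, $x=0$ shows that $A_n=L(0)+o_P(N)$.

Finally, convergence of the finite-dimensional distributions and the bound $\mathbb E(x_t-x_s)^2\le C|t-s|^{2d}$ give
$$\frac{s_n}nL_{q/s_n}(0)=\frac1n\sum_{t=1}^nqg(qx_t/s_n)\to_D\int_0^1qg(qG_t)\,dt .$$
The right side tends to $L_G(1,0)$ a.s. as $q\to\infty$. Together with (4.16), this gives the limit of $A_n$. $\square$

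**LEMMA 4.4.** *Let $x_t$ be a random walk, and let $E(n,\lambda)$ be the event that $\cos(\lambda x_t)>0$ for all $t\le n$. Then*
$$P\big(E(n,\lambda)\big)\ge1-n|1-\psi(\lambda)|.$$

*Proof.* Let $T$ be the first $t$ with $\cos(\lambda x_t)\le0$, and put $x_0=0$. Then
$$P(T\le n)\le\mathbb E[1-\cos(\lambda x_{T\wedge n})]=\operatorname{Re}\sum_{t=1}^n(1-\psi(\lambda))\,\mathbb E\big[e^{i\lambda x_{t-1}}\mathbf 1\{T\ge t\}\big]\le n|1-\psi(\lambda)|.\qquad\square$$

### 4.1 Proof of Theorem 2.1

In cases (a) and (b), Lemma 4.3 shows that $A_n/N$ and $N/A_n$ are $O_P(1)$. It also gives $(S_0,S_1,S_2)/A_n\to_P(1,0,\tau)$ uniformly over (2.3). Since $K$ has compact support,
$$w_t=(1+o_P(1))\frac{K(v_t)}{hA_n}\tag{4.17}$$
uniformly in $t$ and over (2.3). By A1,
$$\mathrm{MSE}_n(x,h)=\Big\{\sum_tw_t[m(x_t)-m(x)]\Big\}^2+\sum_tw_t^2\sigma^2(x_t).$$
We have $\sum w_tv_t=0$ exactly. From (4.15) and (4.17),
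$$\sum|w_t|=1+o_P(1),\qquad\sum w_tv_t^2=\tau+o_P(1),\qquad\sum w_t^2=\frac{\nu+o_P(1)}{hA_n}.$$
Taylor's formula and A2 now give (2.1). This proves (i) and (ii).

For (iii), take $\ell\in(\ell_\kappa,\infty)$. There are arbitrarily large $\lambda$ with $\lambda^\kappa|1-\psi(\lambda)|\le\ell$. For these put $n=\lfloor\lambda^\kappa/(2\ell)\rfloor$. By Lemma 4.4,
$$P(E(n,\lambda))\ge1/2,\qquad\text{and}\qquad\lambda\le(4\ell n)^{1/\kappa}.\tag{4.18}$$
Let $K$ be supported in $[-c_K,c_K]$, and put $\epsilon=\pi/[6c_K(4\ell)^{1/\kappa}]$. If $h\le\epsilon n^{-1/\kappa}$, then $c_Kh\lambda\le\pi/6$. On $E(n,\lambda)$ the kernel window is therefore empty at every $x$ with $\cos(\lambda x)\le-1/2$. The measure of such $x$ in $[0,1]$ tends to $1/3$. If $\ell_\kappa=0$, we may take $\ell$ arbitrarily small, and so $\epsilon$ arbitrarily large. $\square$

### 4.2 Proof of Theorem 2.2

Let $f(u)=\frac13\max(-\cos u,0)^3$. Then $f''$ is Lipschitz, $|f''|\le1$, and $f=0$ wherever $\cos u\ge0$. The mean of $f^2$ over a period is $5/288$. Hence $\|f(\lambda\,\cdot)\|_W^2\ge1/60$ for all large $\lambda$.

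For (i), take $\lambda$ and $n$ as in (4.18), and let $m_\pm(x)=\pm\lambda^{-2}f(\lambda x)\in\mathcal M$. On $E(n,\lambda)$ the two functions generate identical data. By the triangle inequality, on that event any estimator has loss at least $\lambda^{-4}/60$ against one of them. So for one choice of sign such a loss has probability at least $1/4$. Finally,
$$\lambda^{-4}/60\ge(4\ell n)^{-4/\kappa}/60\ge10^{-3}(\ell n)^{-4/\kappa}.$$

For (ii) we superpose perturbations with random signs, the usual device for individual lower bounds (Györfi et al., 2002, Chapter 3). Choose $1\le\lambda_j\uparrow\infty$ with $\lambda_j^\kappa|1-\psi(\lambda_j)|\le8^{-j\kappa}$, and put $n_j=\lceil(4^j\lambda_j)^\kappa\rceil$. By Lemma 4.4, $P(E(n_j,\lambda_j))\to1$. For a sequence of signs $e=(e_j)$ let
$$m_e(x)=\sum_{j\ge1}e_j2^{-j}\lambda_j^{-2}f(\lambda_jx).$$
Then $m_e\in\mathcal M$ and $m_e''$ is uniformly continuous.

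On $E(n_j,\lambda_j)$, reversing $e_j$ does not change the first $n_j$ observations. Averaging over independent fair signs therefore gives, for large $j$,
$$\mathbb E_e\,P\big(\|\widetilde m_{n_j}-m_e\|_W^2\ge4^{-j}\lambda_j^{-4}/60\big)\ge\tfrac12P(E(n_j,\lambda_j)).$$
By the reverse Fatou lemma, for some $e$ the upper limit of the inner probability is at least $1/2$. Since $4^{-j}\lambda_j^{-4}\ge4^{3j}n_j^{-4/\kappa}$, we may take $M_n=4^{3j}/60$ for $n_j\le n<n_{j+1}$.

For (iii), we may assume $M_n\le\log n$. Take $h=r_n=M_n^{1/8}n^{-1/\kappa}$, so that case (a) applies. By the bounds on the weights in Section 4.1,
$$\sup_{m\in\mathcal M}\int\mathrm{MSE}_n(x,h)W(x)\,dx=O_P\big(h^4+n^{-1/2}h^{-1}\big)=O_P\big(M_n^{1/2}n^{-4/\kappa}\big).$$
The last step uses $\kappa\ge10$. Markov's inequality, applied conditionally on the regressor, completes the proof. $\square$

### 4.3 Proof of Theorem 2.3

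Part (i) follows from Lemma 4.3 exactly as in Section 4.1.

Let $\mu>3/2$, so that $N=\sqrt n$, and for the moment allow any innovation law. Apply case (c) with $\delta_0/2$ in place of $\delta_0$ and $M=1$. Then $h\Lambda\to\infty$. Write $L=L_\Lambda$, and split its frequencies at $R_k$, where $k\in[\delta n,2\delta n)$ is a power of two.

By Lemma 4.1, $|R_k|\le C_\delta n^{-1/2}$ and $R_k\subset[-C_\delta,C_\delta]$. The part of $L$ from $R_k$ is therefore bounded by $C_\delta N$ and has Lipschitz constant at most $C_\delta N$. By Lemma 4.2, the remaining part has expected norm at most $CN\delta^{\gamma/4}$. Since $\delta$ is arbitrary, $\|L\|=O_P(N)$, and $L$ varies by $o_P(N)$ over distances $O(h)$ in $[-\sqrt n,\sqrt n]$. So (4.14) gives
$$\frac1h\sum_tf(v_t)=L(x)\int f+o_P(N)\qquad\text{uniformly in }|x|\le\sqrt n/2 .$$
The argument of Section 4.1 now gives (2.1) with $L(x)$, or equivalently $A_{n,h}(x)$, in place of $A_n$, uniformly where $L(x)\ge cN$. This proves the statement in Remark 5. In particular, for $m\equiv0$ and $\sigma\equiv1$,
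$$h\,\mathrm{MSE}_n(x,h)=\frac{\nu+o_P(1)}{L(x)}\qquad\text{uniformly on }\{|x|\le\sqrt n/2:L(x)\ge cN\}.\tag{4.19}$$

It remains to show that $L/N$ is not asymptotically constant for the three-point law. Here
$$\psi(\lambda)=1-\tfrac12\sin^2\lambda\ge e^{-\sin^2\lambda},$$
so $\mathbb Ee^{i\lambda x_t}\ge0$ for all $\lambda$. The coefficient of $\eta_j$ in (4.1) equals $\phi\mathbf 1\{1\le j\le t\}+\varepsilon_{t,j}$, where
$$\sum_j\varepsilon_{t,j}^2\le4\sum_{j\ge0}(b_j-\phi)^2<\infty$$
because $\mu>3/2$. Put $\lambda_0=\pi/|\phi|$. For $|\lambda-\lambda_0|\le n^{-1/2}$ and $t\le n$,
$$\mathbb Ee^{i\lambda x_t}\ge\exp\Big(-2\phi^2-2\lambda^2\sum_j\varepsilon_{t,j}^2\Big)\ge c .$$

Let $\vartheta(x)=g(\lambda_0x/2)e^{i\lambda_0x}$, which has integral zero, and put
$$Y=\int\vartheta(x)L(x)\,dx=\int\vartheta(x)[L(x)-L(0)]\,dx .$$
Then
$$\mathbb EY=\frac1{\pi\lambda_0}\int\widehat g(\lambda/\Lambda)\,\widehat g\big(2(\lambda-\lambda_0)/\lambda_0\big)\sum_{t=1}^n\mathbb Ee^{i\lambda x_t}\,d\lambda\ge cN,$$
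since the integrand is nonnegative and is at least $cn$ when $|\lambda-\lambda_0|\le n^{-1/2}$.

Lemma 4.2 gives $\sup_x\mathbb EL(x)^2\le CN^2$, and so $\mathbb E|Y|^2\le CN^2$. By the Paley–Zygmund inequality, $|Y|\ge cN$ with probability bounded away from zero. The contribution of $|x|>\bar x$ to the second integral defining $Y$ has expected modulus at most $CN\int_{|x|>\bar x}|\vartheta|$. Hence there are fixed $\bar x$ and $c_3>0$ such that, with probability bounded away from zero, the oscillation of $L$ on $[-\bar x,\bar x]$ is at least $2c_3N$.

The function $L$ is continuous and nonnegative. On this event there are therefore points $x,x'\in[-\bar x,\bar x]$ with
$$L(x')=L(x)-c_3N\ge c_3N .$$
By (4.19) and $\|L\|=O_P(N)$, there is a $c_4>0$ such that
$$Nh\,[\mathrm{MSE}_n(x',h)-\mathrm{MSE}_n(x,h)]\ge c_4$$
with probability bounded away from zero. If (2.1) held uniformly on $[-\bar x,\bar x]$, with $A_n$ or any other variable free of $x$, the left side would be $o_P(1)$. This proves (ii). $\square$
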